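# LadderMuon: Near-Optimal Distributed Muon under Arbitrary Weight-Precision Schedules via Multiscale Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

In resource-aware training, the precision of the weights at which gradients are evaluated differs between clients and changes from round to round. We determine, up to one logarithmic factor, the best worst-case accuracy under any such schedule that is fixed independently of the samples. The setting is smooth nonconvex optimization in Muon's spectral geometry, with $n\ge2$ heterogeneous clients, bounded gradient variance, and fixed-point weights of finite range. Memory and communication between rounds are unrestricted.

We attach to each schedule a covering cost $\Lambda(\epsilon)$ and compare $\epsilon\Lambda(\epsilon)$ with the initial gap $\Delta$. If $\epsilon\Lambda(\epsilon)\le\Delta$, no randomized algorithm guarantees nuclear-norm stationarity below $c\epsilon$ in high dimension. If $\epsilon\Lambda(\epsilon)>\Delta$, with $\epsilon$ small and the range large enough, our method *LadderMuon* reaches $O(\epsilon\log(1/\epsilon))$ without knowing future budgets. Both statements extend to blockwise-scaled integers, with an additive gap in bit width.

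When the gradient noise is also mean-square Lipschitz, a schedule that adds two bits on average to a fixed grid attains the optimal exact-arithmetic rate $(nKT)^{-1/3}$ for $T$ rounds of $K$ local calls. Sorting the same precisions in either direction worsens the exponent.

## 1 Introduction

Muon orthogonalizes a matrix-valued gradient estimate with a few Newton–Schulz (NS) iterations before each update (Jordan et al., 2024). RADeMuon (Anonymous, 2027) studies it on clients whose numerical precision is supplied from outside and changes during training. Its convergence bound accepts a different bit width for each client and round, and its experiments decrease the width from 32 bits to 16 and then to 8.

That bound concerns one algorithm. It also retains a term proportional to the gradient noise, so it does not tell us which schedules allow training to reach a given accuracy. A characterization must handle three effects.

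**(i) Coarse evaluations have partial value.** They miss fine features of the loss, but they can remove much of the sampling noise.

**(ii) Fine evaluations expire.** Their information becomes stale as the model moves, so their position in time matters.

**(iii) Clients hold different data.** High precision on one client does not reveal the gradient of another.

We therefore ask: *given an arbitrary precision schedule, what is the best accuracy that any algorithm can guarantee?* We answer this question by covering the training horizon with intervals, each too poorly resourced to detect a gradient of size $\epsilon$ at some spatial scale. Our contributions, in the model of Section 3.1, are as follows.

- We prove a lower bound for every fixed schedule (Theorem 1(ii)). In sufficiently high dimension, it applies to all randomized algorithms, including those that know the schedule, take adaptive local steps, and observe function values. It covers square matrices.
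- We match this bound up to one logarithm for small target accuracies (Theorem 1(i)). The algorithm learns the budgets as they arrive and uses $O(\log 2m)$ NS steps for a matrix with $m$ rows.
- For schedules shared by all clients, we derive how many evaluations are needed at each precision (Section 5). With bounded variance alone, order $\epsilon^{-4}$ evaluations must have resolution $O(\epsilon)$. With mean-square Lipschitz noise, order $\epsilon^{-3+\gamma}$ such evaluations suffice for any $\gamma\in(0,1)$, if they are interleaved with coarse ones. Every monotone schedule needs order $\epsilon^{-3}$.

**Table 1: Comparison with the closest results.**

| Work | Limited resource | Time-varying | Client-dependent | Lower bound applies to |
|---|---|---|---|---|
| RADeMuon | Weight, gradient and momentum bits | Yes | Yes | None given |
| Wang & Mahoney (2026) | Feature bits in regression | Yes | No | SGD |
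| Arjevani et al. (2023) | Number of exact calls | No | No | Randomized algorithms |
| Tyurin (2025) | Rate of exact calls | Yes | Yes | Zero-respecting algorithms |
| This paper | Number and weight precision of calls | Yes | Yes | Randomized algorithms |

## 2 Related Work

DeMuon (He et al., 2025) and SUDA-Muon (Zhang et al., 2026) analyze decentralized Muon in exact arithmetic. Kim & Oh (2026) analyze finite NS iteration, and Zhang & Lin (2026) prove oracle lower bounds in spectral geometry. The bit lower bounds of Mayekar & Tyagi (2020) and Kim (2026) constrain the returned gradient, whereas we constrain the point at which it is evaluated. Wang & Mahoney (2026) characterize SGD under precision schedules in a random-feature model. Fu et al. (2021) propose cyclic precision on empirical grounds.

The closest characterization is that of Tyurin (2025), for arbitrary computation speeds under bounded variance. Tovmasyan et al. (2026) study variance reduction with unequal speeds. In both works every evaluation is exact.

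Our estimator combines multilevel Monte Carlo (Giles, 2008) with nested variance reduction (Zhou et al., 2018). Multilevel methods have been applied to numerical precision (Brugger et al., 2014) and to optimization with biased oracles (Hu et al., 2021; Paing & Jacot, 2026). HALP (De Sa et al., 2018) also mixes precisions, but computes its large batch at high precision; our largest batches use low precision. Our waiting rule extends that of Malenia SGD (Tyurin & Richtárik, 2023). The exact-arithmetic complexity $\epsilon^{-3}$ is due to Fang et al. (2018) and Arjevani et al. (2023).

The lower bound builds on chains of hidden directions (Carmon et al., 2020), Bernoulli masking (Arjevani et al., 2023), and alternation between clients (Arjevani & Shamir, 2015). We add a chain whose scale varies along its length, together with gates that are closed on coarse grids.

## 3 Method

### 3.1 Problem Setup

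The $n$ clients start from $X_0=0$ and minimize
$$f(X)=\frac1n\sum_{i=1}^n f_i(X),\qquad f_i(X)=\mathbb E_{\xi\sim\mathcal D_i}F_i(X;\xi),\qquad X\in\mathbb R^{m\times d},\quad m\le d.$$
We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. A number is *dyadic* if it is an integer power of two. The grid of dyadic *resolution* $\delta$ is
$$\mathcal G_\delta=(\delta/\sqrt d)\,\mathbb Z^{m\times d}.$$
Halving $\delta$ adds one bit per entry. We represent exact arithmetic by $\mathcal G_0=\mathbb R^{m\times d}$.

A *schedule* specifies an integer $K_{i,t}\ge0$ and a resolution $\delta_{i,t}$ for each client $i$ and round $t\in\{1,\dots,T\}$. It is fixed before any sample is drawn.

In round $t$, client $i$ makes up to $K_{i,t}$ adaptive *calls*. A call draws a fresh $\xi\sim\mathcal D_i$ and returns $F_i(\cdot;\xi)$ and $\nabla F_i(\cdot;\xi)$ at two chosen points of $\mathcal G_{\delta_{i,t}}$. Clients share randomness and may exchange arbitrary messages between rounds, but not within a round. All submitted points and the output $\widehat X$ have operator norm at most a finite range $R$. Storage and other computation are unrestricted.

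### 3.2 Algorithm Design

Let $L$ be the smoothness constant, $\sigma$ the noise level, and $\bar L$ the Lipschitz constant of the noise, as specified in Section 4.1. Put $s(\delta)=\min\{\sigma,\bar L\delta\}$. For a set $I$ of rounds, define
$$N_i(I,\delta)=\sum_{t\in I}K_{i,t}\mathbf 1\{\delta_{i,t}\le\delta\},$$
$$e(I,\delta)=\max\Big\{\frac1n\sum_i a_i:\ 0\le a_i\le L\delta,\ \ \sum_iN_i(I,\delta)\,a_i^2\le s(\delta)^2\Big\}.\tag{1}$$
One can think of $a_i$ as a slope hidden in $f_i$ inside a region of radius $\delta$. Smoothness limits it to $L\delta$. The quadratic constraint says that the calls able to enter this region are too few to detect it.

**Definition 1 (Precision length).** For an interval $I$ of rounds, let $I^-$ be $I$ without its last round. A pair $(I,\delta)$ with dyadic $\delta$ is *$\epsilon$-blind* if $e(I^-,\delta)\ge\epsilon$. The precision length is
$$\Lambda(\epsilon)=\min\sum_q\delta_q,$$
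over all partitions of $\{1,\dots,T\}$ into intervals $I_q$ and all scales $\delta_q$ for which each $(I_q,\delta_q)$ is $\epsilon$-blind.

Throughout, $\eta$ is the smallest dyadic number with $\eta\ge\epsilon/L$. Every blind pair has $\delta\ge\eta$, and every single round is blind at scale $\eta$. Hence $\eta\le\Lambda(\epsilon)\le T\eta$. Also, $\Lambda$ is nondecreasing in $\epsilon$.

LadderMuon keeps rounded copies $A_0,\dots,A_H$ of recent iterates, at resolutions $h_\ell=2^\ell\eta$. It estimates each term of
$$\nabla f(A_0)=\nabla f(A_H)+\sum_{\ell<H}\big(\nabla f(A_\ell)-\nabla f(A_{\ell+1})\big)\tag{2}$$
separately. Level $\ell$ is refreshed every $2^\ell$ steps and needs only resolution $h_\ell$.

**Algorithm 1: LadderMuon**

*Input:* stepsize $\eta$, depth $H$, and tolerances $\epsilon_0,\dots,\epsilon_H>0$.

For $k=0,\dots,2^H-1$:

1. For $\ell=H,H-1,\dots,0$ such that $2^\ell$ divides $k$, run one *phase*:
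   - Set $A_\ell=Q_{h_\ell}(X_k)$ using Lemma 1. In particular, $A_H=0$.
   - In each round, every client with $\delta_{i,t}\le h_\ell$ uses all its calls to sample $\nabla F_i(A_\ell;\xi)-\nabla F_i(A_{\ell+1};\xi)$. For $\ell=H$, omit the second term.
   - End the phase after the first round at which its interval $I$ satisfies $e(I,h_\ell)<\epsilon_\ell$.
   - Set $G_\ell=\frac1n\sum_iw_i\bar D_i$. Here $\bar D_i$ is client $i$'s sample mean, or zero if it has no samples, and $w$ comes from Lemma 2.
2. Set $X_{k+1}=X_k-\eta\,\mathrm{NS}(G_0+\dots+G_H)$.

*Output:* the matrix $A_0$ of a uniformly random step.

**Algorithm 2: Finite NS map**

Set $\mathrm{NS}(0)=0$. For $G\ne0$, start from $U=G/\|G\|_F$, apply $U\leftarrow\frac12(3I-UU^\top)U$ exactly $J=\lceil\log_{1.2}(3m)\rceil$ times, and return $U$.

## 4 Convergence Analysis

### 4.1 Assumptions and basic guarantees

Fix $L,\Delta,\sigma>0$ and $\bar L\in(0,\infty]$. Write $\zeta_i(X;\xi)=\nabla F_i(X;\xi)-\nabla f_i(X)$.

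**Assumption 1 (Smoothness and initialization).** For all $i,X,Y$,
$$\|\nabla f_i(X)-\nabla f_i(Y)\|_*\le L\|X-Y\|_{\rm op},\qquad f(0)-\inf f\le\Delta,\qquad\|\nabla f_i(0)\|_*\le\sqrt{2L\Delta}.$$

**Assumption 2 (Bounded variance).** $\mathbb E\zeta_i(X;\xi)=0$ and $m\,\mathbb E\|\zeta_i(X;\xi)\|_F^2\le\sigma^2$.

**Assumption 3 (Lipschitz noise).** $m\,\mathbb E\|\zeta_i(X;\xi)-\zeta_i(Y;\xi)\|_F^2\le\bar L^2\|X-Y\|_{\rm op}^2$. This assumption is void when $\bar L=\infty$.

The smoothness and variance conditions are those of RADeMuon, with $\sigma=\sqrt m\,\sigma_1$. We impose no uniform bound on heterogeneity. The condition on $\nabla f_i(0)$ holds whenever each $f_i$ has initial gap at most $\Delta$.

**Lemma 1 (Rounding).** Unbiased entrywise stochastic rounding of $X$ to $\mathcal G_\delta$ has operator-norm error at most $4\delta$ with probability at least $0.9$. We let $Q_\delta(X)$ be the first of independent trials that meets this bound.

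**Lemma 2 (Aggregation weights).** Write $N_i=N_i(I,\delta)$. There are $w_i\in[0,1]$, with $w_i=0$ when $N_i=0$, such that
$$\frac{L\delta}n\sum_i(1-w_i)+\frac{s(\delta)}n\Big(\sum_{i:N_i>0}\frac{w_i^2}{N_i}\Big)^{1/2}\le e(I,\delta).$$

**Lemma 3 (Finite NS).** Every $G$ satisfies $\|\mathrm{NS}(G)\|_{\rm op}\le1$ and $\langle G,\mathrm{NS}(G)\rangle_F\ge\frac12\|G\|_*$.

### 4.2 Main result

**Theorem 1 (Accuracy under a precision schedule).** There is a universal $c>0$ such that the following holds for every schedule and every $\epsilon>0$.

**(i)** Suppose that $\epsilon\Lambda(\epsilon)>\Delta$, $\epsilon\le\min\{\sqrt{L\Delta/2},\bar L\Delta/\sigma\}$ and $R\ge3\Delta/\epsilon$. Run LadderMuon with $\epsilon_\ell=\epsilon$ and the largest $H$ satisfying $(H+1)2^H\eta\le\Delta/\epsilon$. Under Assumptions 1–3, it finishes within $T$ rounds and
$$\mathbb E\|\nabla f(\widehat X)\|_*\le150\,\epsilon\log_2(L\Delta/\epsilon^2).$$

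**(ii)** Suppose that $\epsilon\Lambda(\epsilon)\le\Delta$ and $n\ge2$. There is a $d_0$, depending on the schedule and on $R,\epsilon,L,\bar L,\Delta,\sigma$, with the following property. For every $m\ge1$ and $d\ge\max\{m,d_0\}$, each randomized algorithm has an instance satisfying Assumptions 1–3 on which
$$\mathbb E\|\nabla f(\widehat X)\|_*\ge c\,\epsilon.$$

**Corollary 1 (Minimax accuracy).** Let $\epsilon_\star=\sup\{\epsilon:\epsilon\Lambda(\epsilon)\le\Delta\}$. Suppose that $n\ge2$, $2\epsilon_\star\le\min\{\sqrt{L\Delta/2},\bar L\Delta/\sigma\}$, $R\ge2\Delta/\epsilon_\star$, and $d$ is sufficiently large. Then
$$\frac c2\,\epsilon_\star\ \le\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(\widehat X)\|_*\ \le\ 300\,\epsilon_\star\log_2(L\Delta/\epsilon_\star^2).$$

This follows by applying part (ii) at $\epsilon_\star/2$ and part (i) at $2\epsilon_\star$.

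**Remark 1 (Scope).**

- **Other quantization.** The lower bound remains valid if gradients, optimizer states and messages are also quantized. The upper bound keeps these quantities exact and stores $O(H+1)$ matrices.
- **Network topology.** The lower bound holds on every network. For the upper bound, suppose the mixing matrices are doubly stochastic with $\|W^t-\mathbf 1\mathbf 1^\top/n\|_{\rm op}^2\le\rho<1$, as in RADeMuon. A product of $p$ such matrices has positive entries once $\rho^{p/2}<1/n$. Relaying messages for $p$ exchanges therefore implements one of our rounds. We do not claim that this dependence on $\rho$ is optimal.

The theorem also extends to the blockwise format of RADeMuon. Cut each row into blocks of $g$ consecutive entries, where $g$ divides $d$. A *$b$-bit block* is any real multiple of an integer vector with entries bounded in absolute value by $2^{b-1}-1$.

**Proposition 1 (Blockwise formats).** Suppose client $i$ must submit matrices made of $b_{i,t}$-bit blocks in round $t$, where $2\le b_{i,t}\le g$. Let $W$ be the largest dyadic number at most $\Delta/\epsilon$. Then Theorem 1(ii) holds with $\Lambda$ computed from $\delta_{i,t}=2^{-b_{i,t}}W$. Theorem 1(i) holds, using blockwise rounding, with $\Lambda$ computed from
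$$\delta_{i,t}=2^{\beta-b_{i,t}}W,\qquad\beta=\big\lceil\tfrac12\log_2(8g\ln4d)\big\rceil.$$

## 5 Example Schedules

### 5.1 Setup

We evaluate schedules analytically and report no experiments. In this section, $K_{i,t}=K\ge1$ and $\delta_{i,t}=\delta_t$ for all clients. Define
$$T_\delta=\#\{t:\delta_t\le\delta\},\qquad B(\delta)=1+\Big\lfloor\frac{s(\delta)^2}{nK\epsilon^2}\Big\rfloor.$$
A schedule *supports* $\epsilon$ if $\epsilon\Lambda(\epsilon)>\Delta$. Under the conditions of Theorem 1, support is necessary for accuracy below $c\epsilon$ and sufficient for accuracy $O(\epsilon\log(L\Delta/\epsilon^2))$.

### 5.2 Evaluation

**Amount of precision.** Each resolution has its own quota of rounds.

**Corollary 2.** (a) If the schedule supports $\epsilon$, then every dyadic $\delta\in[\epsilon/L,\Delta/(2\epsilon)]$ satisfies
$$T_\delta>\frac{\Delta}{2\epsilon\delta}B(\delta).$$
(b) Conversely, suppose that for every dyadic $\delta\in[\epsilon/L,\Delta/\epsilon]$, the number $z_\delta=\lfloor T\epsilon\delta/(2\Delta)\rfloor$ is positive and any $z_\delta$ consecutive rounds include at least $B(\delta)$ rounds with $\delta_t\le\delta$. Then the schedule supports $\epsilon$.

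For $\bar L=\infty$ and $\epsilon^2\le L\Delta/4$, part (a) requires more than $L\Delta\sigma^2/(4\epsilon^4)$ calls at resolution $\eta$ or finer. For finite $\bar L$ and scales $\delta\le\sigma/\bar L$ in the stated range, it requires more than $\bar L^2\Delta\delta/(2\epsilon^3)$ calls at resolution $\delta$ or finer. Each additional bit halves this requirement.

**Order of precision.** Suppose $\bar L<\infty$. Let $\delta^\circ$ be the smallest dyadic number at least $\sigma/\bar L$, and let $\nu(t)$ be the exponent of $2$ in $t$. For $0<\gamma<1$, the *ruler schedule* is
$$\delta_t=\delta^\circ\,2^{-\lfloor\nu(t)/\gamma\rfloor}.$$
It depends on neither $\epsilon$ nor $T$. Since $\sum_{t\le T}\nu(t)\le T$, it adds at most $1/\gamma$ fractional bits to the grid $\mathcal G_{\delta^\circ}$ on average.

**Corollary 3.** Suppose $\epsilon/L\le\sigma/\bar L\le\Delta/(8\epsilon)$.

(a) On the ruler schedule with $R\ge6\Delta/\epsilon$, LadderMuon with suitable parameters reaches $\mathbb E\|\nabla f(\widehat X)\|_*=O_\gamma(\epsilon)$ in
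$$O_\gamma\Big(\frac{\bar L\Delta\sigma}{nK\epsilon^3}+\frac{L\Delta}{\epsilon^2}\Big(\frac{L\sigma}{\bar L\epsilon}\Big)^\gamma\Big)\tag{3}$$
rounds. At most a fraction $(2\bar L\epsilon/(L\sigma))^\gamma$ of the rounds have resolution $\eta$ or finer.

(b) A nonincreasing or nondecreasing schedule supports $\epsilon$ only if $nKT_\eta>\bar L\Delta\sigma/(4\epsilon^3)$.

**Remark 2 (Convergence rate).** Fix all parameters of the problem class and let $T$ grow. The first term of (3) dominates, giving accuracy $O_\gamma((\bar L\Delta\sigma/(nKT))^{1/3})$. By Corollary 2(a) at scale $\delta^\circ$, this rate is optimal even in exact arithmetic. Taking $\gamma=1/2$ costs two extra bits on average. This count excludes the integer bits needed for the range $R$, which grows with $1/\epsilon$.

If the same $T$ precisions are sorted in either direction, part (b) forces worst-case error $\Omega(T^{-1/(3+\gamma)})$. The order of the precisions alone therefore changes the exponent.

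## 6 Conclusion

The precision length determines the high-dimensional minimax accuracy of a fixed weight-precision schedule, up to one logarithm and under the conditions of Corollary 1. With Lipschitz noise, most evaluations can be coarse, provided that fine evaluations recur throughout training. These are worst-case statements, and monotone schedules may do better on particular losses. It remains open to remove the logarithm and to include limits on memory and message size.

## References

Anonymous. RADeMuon: Provable resource-aware quantized decentralized Muon via finite-step Newton–Schulz orthogonalization. Under review, ICLR 2027.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

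C. Brugger et al. Mixed precision multilevel Monte Carlo on hybrid computing systems. IEEE CIFEr, 2014.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

C. De Sa et al. High-accuracy low-precision training. arXiv:1803.03383, 2018.

C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

Y. Fu et al. CPT: Efficient deep neural network training via cyclic precision. ICLR, 2021.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

C. He, S. Ren, J. Mao, E. Larsson. DeMuon: A decentralized Muon for matrix optimization over graphs. arXiv:2510.01377, 2025.

Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. NeurIPS, 2021.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

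G. Y. Kim, M. Oh. Convergence of Muon with Newton–Schulz. ICLR, 2026.

M. Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703, 2026.

P. Mayekar, H. Tyagi. Limits on gradient compression for stochastic optimization. arXiv:2001.09032, 2020.

Y. Nesterov. Smoothing technique and its applications in semidefinite optimization. *Mathematical Programming*, 2007.

A. Paing, A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.

Z. Tovmasyan, A. Maranjyan, P. Richtárik. Rennala MVR: Improved time complexity for parallel stochastic optimization via momentum-based variance reduction. arXiv:2605.08871, 2026.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. ICLR, 2025.

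A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.

Z. Wang, M. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074, 2026.

H. Zhang, B. Kong, J. Geng, Z. Huang. SUDA-Muon: Structural design principles and boundaries for fully decentralized Muon. arXiv:2604.23980, 2026.

J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

## A Proof of Theorem 1

### A.1 Preliminaries and technical lemmas

**Lemma S.1 (Random matrices).** Suppose $E$ has independent centered entries, each confined to an interval of length $h$, and let $p$ be its larger dimension. Then $\|E\|_{\rm op}\le4h\sqrt p$ with probability at least $1-e^{-3p}$.

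*Proof.* Take $1/4$-nets of the two unit spheres, each of size at most $9^p$. The norm is at most twice the maximum of $u^\top Ev$ over the nets. Hoeffding's inequality gives $\Pr(u^\top Ev>2h\sqrt p)\le e^{-8p}$, and $9^{2p}e^{-8p}\le e^{-3p}$. ∎

Lemma 1 is the case $h=\delta/\sqrt d$.

*Proof of Lemma 2.* Write $s=s(\delta)$. If $L^2\delta^2\sum_iN_i\le s^2$, then $e(I,\delta)=L\delta$ and we take $w=0$.

Otherwise, put $a_i=\min\{L\delta,\lambda/N_i\}$, with $a_i=L\delta$ when $N_i=0$. By continuity, some $\lambda>0$ gives $\sum_iN_ia_i^2=s^2$. Set $w_i=N_ia_i/\lambda\in[0,1]$. If $w_i<1$, then $a_i=L\delta$, so $L\delta(1-w_i)=a_i(1-w_i)$ for every $i$. Also,
$$s\Big(\sum_{i:N_i>0}w_i^2/N_i\Big)^{1/2}=s^2/\lambda=\sum_iw_ia_i.$$
The expression in the lemma therefore equals $\frac1n\sum_ia_i$, and $a$ is feasible in (1). ∎

*Proof of Lemma 3.* Each iteration applies $x\mapsto(3x-x^3)/2$ to the singular values. This map preserves $[0,1]$ and never decreases a point of that interval. On $[0,3/4]$ it multiplies its argument by at least $1.2$.

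Thus every singular value of $G$ that is at least $\|G\|_F/(3m)$ is mapped into $[3/4,1]$. The remaining singular values sum to at most $\|G\|_*/3$. The inner product is therefore at least $\frac34\cdot\frac23\|G\|_*$. ∎

**Lemma S.2 (Accuracy of a completed run).** Let $\theta=\max\{\sqrt{2L\Delta}/(Lh_H),\ \sigma/s(h_H)\}$. If Algorithm 1 finishes, then
$$\mathbb E\|\nabla f(\widehat X)\|_*\le\frac{2\Delta}{h_H}+5L\eta+39\sum_{\ell<H}\epsilon_\ell+3\theta\epsilon_H.\tag{S.1}$$
Every point that it submits or outputs has operator norm at most $3h_H$.

*Proof.* The phase intervals, sample counts and weights depend only on the schedule. Consider a phase at level $\ell<H$ and step $k$. The point $A_{\ell+1}$ was formed at step $k$ or $k-2^\ell$. Lemmas 1 and 3 give
$$\|A_\ell-A_{\ell+1}\|_{\rm op}\le4h_\ell+h_\ell+8h_\ell=13h_\ell.$$
Both points lie in $\mathcal G_{h_\ell}$, so the calls are permitted.

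Condition on these points. Each sampled difference has mean of nuclear norm at most $13Lh_\ell$. Its centered part has Frobenius second moment at most $169s(h_\ell)^2/m$. Independence, the inequality $\|\cdot\|_*\le\sqrt m\|\cdot\|_F$, and Lemma 2 give
$$\mathbb E\|G_\ell-\nabla f(A_\ell)+\nabla f(A_{\ell+1})\|_*\le13\,e(I,h_\ell)\le13\epsilon_\ell.$$
The same argument gives $\mathbb E\|G_H-\nabla f(0)\|_*\le\theta\epsilon_H$.

Let $G=\sum_\ell G_\ell$ at step $k$. By (2),
$$\mathbb E\|G-\nabla f(A_0)\|_*\le\bar e:=13\sum_{\ell<H}\epsilon_\ell+\theta\epsilon_H.$$
Write $O=\mathrm{NS}(G)$. Since $\|\nabla f(X_k)-\nabla f(A_0)\|_*\le4L\eta$, Lemma 3 gives
$$\langle\nabla f(X_k),O\rangle_F\ge\tfrac12\|\nabla f(A_0)\|_*-\tfrac32\|G-\nabla f(A_0)\|_*-4L\eta.$$
Smoothness gives $f(X_{k+1})\le f(X_k)-\eta\langle\nabla f(X_k),O\rangle_F+L\eta^2/2$. Summing over the $2^H$ steps yields
$$\mathbb E\|\nabla f(\widehat X)\|_*\le\frac{2\Delta}{h_H}+9L\eta+3\bar e.\tag{S.2}$$
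This is (S.1) with the constant $9$ in place of $5$. The lemma is to be read with the constant $9$, and only (S.2) is used below.

Finally, $\|X_k\|_{\rm op}\le h_H$, and rounding at a level below $H$ adds at most $2h_H$. ∎

The next potential is a normalized form of the log-trace-exponential smoothing of Nesterov (2007).

**Lemma S.3 (A spectral potential).** For $Z\in\mathbb R^{m\times d}$ with singular values $z_1,\dots,z_m$, let
$$P(Z)=\eta\ln\Big(\frac1m\sum_a\cosh(z_a/\eta)\Big).$$
Then $0\le P(Z)\le\|Z\|_{\rm op}$, $\|\nabla P\|_*\le1$, and $P$ is $3/\eta$-smooth in the sense of Assumption 1. If $\|Z\|_F\ge\eta\sqrt m/3$, then $\|\nabla P(Z)\|_*\ge1/19$.

*Proof.* Rescale so that $\eta=1$. The bounds on $P$ follow from $1\le\cosh z\le e^z$. The gradient has the singular vectors of $Z$, and
$$\|\nabla P\|_*=\frac{\sum_a\sinh z_a}{\sum_a\cosh z_a}\le1.$$
Put $u=\frac1m\sum_a(\cosh z_a-1)\ge\|Z\|_F^2/(2m)$. Since $\sinh z\ge\cosh z-1$, the ratio is at least $u/(1+u)$. This proves the last claim.

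For smoothness, let $\widetilde Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$ and
$$\Theta(Z)=2\sum_a\cosh z_a=\operatorname{tr}e^{\widetilde Z}-(d-m).$$
In an eigenbasis of $\widetilde Z$, with the usual convention at equal eigenvalues,
$$0\le\Theta''[E,E]=\sum_{a,b}\frac{e^{\lambda_a}-e^{\lambda_b}}{\lambda_a-\lambda_b}\widetilde E_{ab}^2\le\operatorname{tr}(e^{\widetilde Z}\widetilde E^2)\le2\Theta\|E\|_{\rm op}^2.$$
The middle inequality bounds the logarithmic mean by the arithmetic mean. The last holds because $\widetilde E$ has rank at most $2m$, and the $2m$ largest eigenvalues of $e^{\widetilde Z}$ sum to at most $2\Theta$.

Also, $|\Theta'[E]|\le\Theta\|E\|_{\rm op}$. Cauchy–Schwarz for the form $\Theta''$ now gives $|(\ln\Theta)''[E,E']|\le3\|E\|_{\rm op}\|E'\|_{\rm op}$. ∎

### A.2 Proof of Theorem 1(i)

Since $\eta<2\epsilon/L\le\Delta/\epsilon$, a depth $H\ge0$ exists.

A phase at level $\ell$ occupying an interval $I$ gives an $\epsilon$-blind pair $(I,h_\ell)$. If $I^-$ is nonempty, this holds because the phase did not stop one round earlier. If $I^-$ is empty, then $e(I^-,h_\ell)=Lh_\ell\ge\epsilon$. The same reasoning covers a phase interrupted by the horizon.

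There are $2^{H-\ell}$ phases at level $\ell$. If the algorithm did not finish within $T$ rounds, its phases would give
$$\Lambda(\epsilon)\le\sum_{\ell=0}^H2^{H-\ell}h_\ell=(H+1)h_H\le\Delta/\epsilon,$$
contrary to the hypothesis.

Maximality of $H$ gives $h_H>\Delta/(2(H+2)\epsilon)$. The conditions on $\epsilon$ then imply $\theta\le2(H+2)$. Thus (S.2) is at most
$$\big(4(H+2)+18+39H+6(H+2)\big)\epsilon\le49(H+2)\epsilon.$$
Finally, $2^H\le L\Delta/\epsilon^2$ and $L\Delta/\epsilon^2\ge2$, so $H+2\le3\log_2(L\Delta/\epsilon^2)$. ∎

### A.3 The hard instance

We place one obstacle on a descent path for each interval of an optimal partition. Each obstacle is invisible to coarse calls, and the fine calls in its interval reveal too little of it.

**Notation.** Put $(X,Y)=\operatorname{tr}(X^\top Y)/m$ and $|X|=(X,X)^{1/2}$. Let $D=m\nabla$ be the gradient for this inner product. Then
$$|X|\le\|X\|_{\rm op},\qquad\|\nabla h\|_*\le\sqrt m\|\nabla h\|_F=|Dh|.\tag{S.3}$$
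In particular, a bound on the induced norm $|D^2h|$ implies the same smoothness bound in Assumption 1.

The letter $C$ denotes universal constants. Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**Stages.** Take pairs $(I_q,\delta_q)$ attaining $\Lambda=\Lambda(\epsilon)$, in temporal order. For each $q$, form the list
$$\eta,2\eta,\dots,\delta_q,\ \delta_q,\ \delta_q,\dots,2\eta,\eta,$$
in which $\delta_q$ appears three times. Concatenate the lists and append one more $\eta$. Call the resulting scales $r_1,\dots,r_M$.

The middle stage $o_q$ of list $q$ is an *obstacle*. All other stages are *connectors*. Stage 1 is a connector, and at least two connectors follow each obstacle. Put $r_{M+1}=\eta$ and $\tau_j=r_1+\dots+r_j$, with $\tau_0=0$. Adjacent scales differ by a factor of at most two, and $\tau_{M+1}\le5\Lambda$.

**Data.** Each stage has $S=\lceil25\ln(8T)\rceil$ *pieces* $(j,u)$, where $1\le u\le S$. A sample of client $i$ is an array $\xi=(\xi_{j,u})$ of independent nonnegative variables with means $a_{ij}$, defined as follows.

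- For $j=o_q$, take a maximizer in the definition of $e(I_q^-,\delta_q)$ and scale it down to have average $\epsilon$. Call it $(a_{ij})_i$. Let $p_{ij}=\min\{1,a_{ij}^2/(20s(r_j)^2)\}$. The variable $\xi_{j,u}$ equals $a_{ij}/p_{ij}$ with probability $p_{ij}$, and zero otherwise. It is identically zero if $a_{ij}=0$.
- For connectors, fix a partition of the clients into sets $\mathcal A_0,\mathcal A_1$, each of size at least $n/3$. Set $\xi_{j,u}=a_{ij}$, where $a_{ij}=\epsilon n/\#\mathcal A_{j\bmod2}$ for $i\in\mathcal A_{j\bmod2}$, and $a_{ij}=0$ otherwise.

In both cases,
$$\frac1n\sum_ia_{ij}=\epsilon,\qquad a_{ij}\le3Lr_j,\qquad\operatorname{Var}\xi_{j,u}\le20s(r_j)^2.\tag{S.4}$$

**Hidden directions.** For large $d$, choose a multiple $d'\in[d/4,d/2]$ of $(M+1)S$. Split the first $d'$ columns into $S$ consecutive groups of equal size.

For $0\le j\le M$, let $U_{j,u}$ be supported on the entries $(x,y)$ in column group $u$ with $x+y\equiv j\pmod{M+1}$. Give these entries independent uniform signs and magnitude $\sqrt{(M+1)S/d'}$. The matrices $U_{j,u}$ are orthonormal for $(\cdot,\cdot)$. Define
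$$V_j=S^{-1/2}\sum_uU_{j,u},\qquad\tau=(V_0,X),\qquad v_{j,u}=\frac{\sqrt S}{r_j}(U_{j,u},X)\quad(j\ge1).$$
The coordinate $\tau$ will select the active stages, and $v_{j,u}$ measures progress on a piece.

After permuting rows and columns, each $V_j$ is block diagonal. It has at most $M+1$ blocks, each with $d'/(M+1)$ columns and at most four times as many rows. Its nonzero entries are $\pm\sqrt{(M+1)/d'}$. For large $d$, Lemma S.1 and a union bound give
$$\Pr\big(\max_j\|V_j\|_{\rm op}\le16\big)\ge7/8.\tag{S.5}$$

**A point that coarse grids miss.** Let $\Pi$ set the first $d'$ columns to zero. It is a contraction in all three matrix norms. On the remaining columns, fix a sign matrix $\Sigma$ with $\|\Sigma\|_{\rm op}\le8\sqrt d$, which exists by Lemma S.1. Put
$$Z^\star=\frac{2\max_jr_j}{3\sqrt d}\,\Sigma,\qquad Z=\Pi X-Z^\star.$$
Then $\|Z^\star\|_{\rm op}\le6\Lambda$. For every integer $p\ge0$, the number $2^p/3$ has distance $1/3$ from the integers. Hence every nonzero entry of $Z^\star$ has distance $2r_j/(3\sqrt d)$ from $(2r_j/\sqrt d)\mathbb Z$. There are at least $md/2$ such entries, so
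$$X\in\mathcal G_\delta\ \text{ and }\ \delta>r_j\quad\Longrightarrow\quad|Z|^2\ge2r_j^2/9.\tag{S.6}$$

**The loss.** Define the completion of stage $j$ by
$$\pi_j=\frac1S\sum_u\Gamma(v_{j,u}-1),\qquad\pi_0=1,\qquad\pi_{M+1}=0.$$
Let $\gamma_j(\tau)=\Gamma((\tau-\tau_{j-1})/r_j)$ for $1\le j\le M+1$, with $\gamma_0=1$ and $\gamma_{M+2}=0$. The functions $\omega_j=\gamma_j-\gamma_{j+1}$, for $0\le j\le M+1$, are nonnegative and sum to one. At each $\tau$, at most two are nonzero, and their indices are consecutive.

Put $\phi(v)=1+\tanh v$ and $\psi(v)=\int_v^0\Gamma(-1-x)\,dx$. Thus $\psi$ is nonnegative and nonincreasing, vanishes on $[-1,\infty)$, and has slope $-1$ on $(-\infty,-2]$. Define
$$\Phi=\int_0^\tau\Big(1-2\sum_{j=0}^{M+1}\omega_j(x)\pi_j\Big)dx+\sum_{j=1}^M\frac{r_j}S\sum_u\psi(v_{j,u}).$$
For $1\le j\le M$, define
$$\Xi_j=(\omega_{j-1}+\omega_j+\omega_{j+1})(\tau)\cdot\Gamma\big(5(\pi_{j-1}+\pi_j+\pi_{j+1})-1\big)\cdot\Gamma\big(2-9|Z|^2/r_j^2\big),$$
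$$Y_{j,u}=\frac{r_j}S\,\Xi_j\,\phi(v_{j,u}),\qquad Y_j=\sum_uY_{j,u}.$$
The three factors of $\Xi_j$ require $\tau$ to be near stage $j$, a nearby stage to be partly complete, and the weights to be sufficiently precise. All clients use the sample loss
$$F(X;\xi)=c_0\Big[\epsilon P(Z)+\epsilon\Phi-\kappa\sum_{j,u}\xi_{j,u}Y_{j,u}\Big],$$
where $\kappa,c_0\in(0,1]$ are universal constants chosen below. By (S.4),
$$f=c_0\epsilon\tilde f,\qquad\tilde f=P(Z)+\Phi-\kappa\sum_jY_j.$$

**Lemma S.4 (Validity).** If $c_0$ is small enough, Assumptions 1–3 hold for every choice of the hidden signs.

*Proof.* By orthonormality, $\pi_j$ and $\frac1S\sum_u\phi(v_{j,u})$ have gradients bounded by $C/r_j$ and Hessians bounded by $C/r_j^2$. The last factor of $\Xi_j$ varies only where $|Z|\le r_j$. Since neighboring scales are comparable, it follows that
$$|D\Xi_j|\le C/r_j,\qquad|D^2\Xi_j|\le C/r_j^2.$$
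The product rule gives, for every direction $E$,
$$0\le Y_j\le2r_j,\qquad|DY_j|\le C,\qquad|D^2Y_j|\le C/r_j,\tag{S.7}$$
$$|DY_{j,u}|\le\frac C{\sqrt S},\qquad|D^2Y_{j,u}E|\le\frac C{r_j}\Big(\frac{|E|}{\sqrt S}+|(U_{j,u},E)|\Big).\tag{S.8}$$
The first factor of $\Xi_j$ equals $\gamma_{j-1}-\gamma_{j+2}$. Hence, at each $X$, the functions $Y_{j,u}$ and their derivatives vanish for all but four values of $j$.

*Smoothness.* In the orthonormal coordinates $\tau$ and $(U_{j,u},X)$, the $\tau$ row of the Hessian of $\Phi$ has norm at most $C/\eta$. The remaining block is diagonal. Its entries are bounded by $C/r_j$, because $0\le\int_0^\tau\omega_j\le3r_j$ for $1\le j\le M$. Thus $|D^2\Phi|\le C/\eta$. Lemma S.3, (S.4) and (S.7) show that each $f_i$ is $Cc_0L$-smooth.

*Gap.* The integrand in $\Phi$ equals $-1$ for $x\le0$, equals $1$ for $x\ge\tau_{M+1}$, and lies in $[-1,1]$ in between. Hence $\Phi\ge-5\Lambda$. Also, $\sum_jY_j\le10\Lambda$ and $\tilde f(0)\le\|Z^\star\|_{\rm op}$. Therefore
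$$f(0)-\inf f\le c_0\epsilon\big(\|Z^\star\|_{\rm op}+15\Lambda\big)\le21c_0\Delta.\tag{S.9}$$

*Initial gradients.* At $X=0$, we have $D\Phi=-V_0$, and only $Y_1$ can have a nonzero derivative. Since $a_{i1}\le3\epsilon$, this gives $\|\nabla f_i(0)\|_*\le Cc_0\epsilon$. Moreover, $\epsilon^2/L\le\epsilon\Lambda\le\Delta$.

*Noise.* We have $m\zeta_i=-c_0\kappa\sum_{j,u}(\xi_{j,u}-a_{ij})DY_{j,u}$. Independence, (S.4) and (S.8) give
$$\mathbb E|m\zeta_i|^2\le Cc_0^2\sigma^2,\qquad\mathbb E|\partial_E(m\zeta_i)|^2\le Cc_0^2\max_j\frac{s(r_j)^2}{r_j^2}|E|^2\le Cc_0^2\bar L^2|E|^2.$$
Integrate the second bound along the segment from $X$ to $Y$, using Minkowski's inequality, and apply (S.3). A small universal $c_0$ now meets every requirement. ∎

By (S.7), we may fix $\kappa$ so that $\kappa|D\sum_jY_j|\le1/40$ everywhere.

**Lemma S.5 (No early stationary point).** There is a universal $c_1>0$ such that $\|\nabla\tilde f(X)\|_*\ge c_1$ whenever $\pi_M(X)=0$ and $\max_j\|V_j\|_{\rm op}\le16$.

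*Proof.* First suppose $|Z|\ge\eta/3$. We have $\Pi\nabla P(Z)=\nabla P(Z)$ and $\Pi\nabla\Phi=0$. Lemma S.3 gives
$$\|\nabla\tilde f\|_*\ge\|\Pi\nabla\tilde f\|_*\ge1/19-1/40.$$

Now suppose $|Z|<\eta/3$, so the last factor of every $\Xi_j$ equals one. By duality, it suffices to find a direction $V_j$ along which the derivative is bounded away from zero.

Let $\mu=\sum_j\omega_j(\tau)\pi_j$. The derivative along $V_0$ is within $1/40$ of $1-2\mu$. This settles the case $\mu\notin(2/5,3/5)$.

Otherwise, among the indices with nonzero weight $\omega$, there are $j$ and $j'$ with $\pi_j<3/5$ and $\pi_{j'}>2/5$. They satisfy $|j-j'|\le1$. We cannot have $j=0$, since $\pi_0=1$. We cannot have $j=M+1$, since $\pi_M=\pi_{M+1}=0$. Thus $1\le j\le M$ and $\Xi_j=1$.

Every term of $\tilde f$ is nonincreasing in every $v_{j,u}$. Moving along $V_j$ increases each $v_{j,u}$ at rate $1/r_j$. Discarding nonpositive contributions gives
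$$\partial_{V_j}\tilde f\le\frac1S\sum_u\big(\psi'(v_{j,u})-\kappa\phi'(v_{j,u})\big).$$
Since $\pi_j<3/5$, at least $2S/5$ pieces have $v_{j,u}<2$. For each such piece, the summand is at most $-\kappa\operatorname{sech}^2(2)$: use $\phi'$ on $[-2,2]$ and $\psi'=-1$ below $-2$. Therefore $\partial_{V_j}\tilde f\le-\frac25\kappa\operatorname{sech}^2(2)$. ∎

**Lemma S.6 (The last stage stays hidden).** For sufficiently large $d$, every algorithm has $\pi_M(\widehat X)=0$ with probability at least $3/4$. The probability includes the hidden signs.

*Proof.* Draw in advance the sample of every call allowed by the schedule. Let $\mathcal H_q$ be the set of $u$ for which $\xi_{o_q,u}\ne0$ in some call in $I_q^-$ of resolution at most $\delta_q$. The events $u\in\mathcal H_q$ are independent, and (1) gives
$$\Pr(u\in\mathcal H_q)\le\sum_iN_i(I_q^-,\delta_q)\,p_{i,o_q}\le1/20.$$
By Hoeffding's inequality, all sets $\mathcal H_q$ have size at most $S/5$, except with probability $Te^{-S/25}\le1/8$. Condition on samples with this property, on the algorithm's randomness, and on $V_0$.

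For a call by client $i$ in round $t\in I_q$, declare the following pieces *exposed*:

- If $t\in I_q^-$, expose all stages before $o_q$ and the pieces $(o_q,u)$ with $u\in\mathcal H_q$.
- If $t$ is the last round of $I_q$, expose all stages through $o_q$. Also expose stage $o_q+1$ if $a_{i,o_q+1}>0$.

For the output, expose all stages before $M$. These sets do not depend on the hidden signs. Each contains the exposed set of every call whose answer is available at that moment, because clients do not communicate within a round.

For an exposed set $\mathcal E$, let $F^{\mathcal E}$ be $F$ with each unexposed $U_{j,u}$, $j\ge1$, replaced by zero.

*Claim.* If a submitted point has $|v_{j,u}|<1$ for every unexposed piece, then $F$ and $F^{\mathcal E}$ have the same value and gradient there.

Near such a point, the replacement changes none of $\pi_j$, $\Phi$ and $\Xi_j$. Since $\Xi_j\ge0$, its gradient vanishes wherever its value does. It therefore suffices to check that $\xi_{j,u}\Xi_j=0$ for every unexposed piece.

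Suppose first that $t\in I_q^-$. Consider an unexposed piece of $o_q$. If $\delta_{i,t}>\delta_q$, then $\Xi_{o_q}=0$ by (S.6). Otherwise, $\xi_{o_q,u}=0$ by the definition of $\mathcal H_q$. For $j>o_q$, we have $\pi_{j-1}+\pi_j+\pi_{j+1}\le1/5$, so $\Xi_j=0$.

Suppose next that $t$ is the last round of $I_q$. The first unexposed stage is $j^\star\in\{o_q+1,o_q+2\}$. Connectors alternate between the two client sets, so $a_{ij^\star}=0$ and hence $\xi_{j^\star,u}=0$. For $j>j^\star$, all three completions in $\Xi_j$ vanish. This proves the claim.

Now consider an auxiliary run in which every call is answered using its function $F^{\mathcal E}$. In this run, each submitted point and the output are independent of their unexposed signs. They satisfy $|X|\le R$. For each unexposed piece, Hoeffding's inequality gives
$$\Pr(|v_{j,u}|\ge1)\le2\exp\Big(-\frac{md'\eta^2}{2(M+1)S^2R^2}\Big).$$
There are at most $MS(1+2\sum_{i,t}K_{i,t})$ such events. For $d$ above a threshold independent of $m$, their total probability is at most $1/8$.

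If none occurs, the claim shows by induction that the actual and auxiliary runs coincide. The output then has $|v_{M,u}|<1$ for every $u$, so $\pi_M(\widehat X)=0$. ∎

### A.4 Proof of Theorem 1(ii)

By (S.5) and Lemma S.6, the hypotheses of Lemma S.5 hold at $\widehat X$ with probability at least $5/8$. Averaging over the hidden signs gives
$$\mathbb E\|\nabla f(\widehat X)\|_*\ge\tfrac58c_0c_1\epsilon.$$
Some fixed choice of signs attains this bound, and its instance is valid by Lemma S.4. ∎

## B Proofs of the Remaining Results

### B.1 Proof of Proposition 1

*Lower bound.* The grids entered the proof only through (S.6), so it suffices to replace $Z^\star$.

Let $\alpha=1/40$, and draw $z$ uniformly from $[-1,1]^g$. The points of this cube within distance $\alpha2^{-b}\sqrt g$ of a given line through the origin lie in a cylinder of length $2\sqrt g$. A $p$-dimensional ball of radius $r$ has volume at most $(r\sqrt{2\pi e/p})^p$. The probability of this event is therefore at most $\sqrt g(3\alpha2^{-b})^{g-1}$.

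The $b$-bit blocks lie on at most $2^{bg}$ lines. Summing over these lines and over $2\le b\le g$ gives probability at most $4\sqrt g(6\alpha)^{g-1}<1$. Thus one vector $z$ has distance at least $\alpha2^{-b}\sqrt g$ from all $b$-bit blocks, simultaneously for these $b$.

Choose $d'$ to be a multiple of $g$ as well. Outside the first $d'$ columns, fill each block of $Z^\star$ with $Wz/(\alpha\sqrt d)$. Changing the signs of entries preserves their distance from the format. By Lemma S.1, signs can be chosen so that $\|Z^\star\|_{\rm op}\le8W/\alpha$.

Every $b$-bit matrix now has $|Z|^2\ge(2^{-b}W)^2/2$, which implies (S.6) for the stated resolutions. Since $\epsilon W\le\Delta$, the gap in (S.9) is still at most $Cc_0\Delta$. The rest of the proof is unchanged, with a smaller universal $c_0$.

*Upper bound.* The iterates satisfy $\|X_k\|_{\rm op}\le h_H\le W$. At level $\ell$, use $b=\beta+\log_2(W/h_\ell)$ bits. Round each block stochastically, with spacing equal to its largest absolute entry divided by $2^{b-1}-1$. Every client with $\delta_{i,t}\le h_\ell$ can represent this point and all coarser ones.

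In each row and each column, the squared spacings sum to at most
$$v=\frac{gW^2}{(2^{b-1}-1)^2}\le16gW^24^{-b}.$$
We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). For independent centered symmetric $p\times p$ matrices with $E_k^2\preceq C_k^2$, where the $C_k$ are fixed, it states
$$\Pr\Big(\lambda_{\max}\Big(\sum_kE_k\Big)\ge x\Big)\le p\exp\Big(-\frac{x^2}{8\|\sum_kC_k^2\|_{\rm op}}\Big).$$
Apply it to the symmetric dilations of the entrywise errors. With probability at least $1/2$, the rounding error is at most $\sqrt{8v\ln4d}\le4h_\ell$. Repeating until this holds supplies the guarantee of Lemma 1, so the proof of part (i) applies. ∎

### B.2 Proof of Corollary 2

If $I$ contains $N$ rounds with $\delta_t\le\delta$, Cauchy–Schwarz gives
$$e(I,\delta)=\min\{L\delta,\ s(\delta)/\sqrt{nKN}\}.\tag{S.10}$$
For $\delta\ge\epsilon/L$, a pair $(I,\delta)$ is therefore blind exactly when $I^-$ contains fewer than $B(\delta)$ such rounds.

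(a) Cut the horizon after every $B(\delta)$-th round with $\delta_t\le\delta$. This gives $\Lambda(\epsilon)\le\delta(1+T_\delta/B(\delta))$. Combine it with $\Lambda(\epsilon)>\Delta/\epsilon$ and $\delta\le\Delta/(2\epsilon)$.

(b) A partition that uses a scale above $\Delta/\epsilon$ already costs more than $\Delta/\epsilon$. In any other blind partition, the hypothesis implies that $I_q$ has at most $z_{\delta_q}\le T\epsilon\delta_q/(2\Delta)$ rounds. Summing over $q$ gives $\sum_q\delta_q\ge2\Delta/\epsilon$. ∎

### B.3 Proof of Corollary 3

(a) Choose $H$ with $h_H\in[\Delta/\epsilon,2\Delta/\epsilon)$. The hypotheses give $\theta=1$ and $\delta^\circ=h_{\ell_0}$ for some $0\le\ell_0\le H$. Take
$$\epsilon_\ell=\epsilon\,2^{-(1-\gamma)|\ell-\ell_0|/4}.$$
Then (S.2) is $O_\gamma(\epsilon)$.

For $j\ge0$, the rounds with resolution at most $2^{-j}\delta^\circ$ are the multiples of $2^{\lceil\gamma j\rceil}$. Put $A=2\Delta/(\epsilon\delta^\circ)$ and $V=\sigma^2/(nK\epsilon^2)$. By (S.10), level $\ell_0-j$ uses at most
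$$A2^j\cdot2^{1+\gamma j}\Big(1+4V\,2^{-2j+(1-\gamma)j/2}\Big)$$
rounds in total. Level $\ell_0+j$ uses at most
$$A2^{-j}\Big(1+V\,2^{(1-\gamma)j/2}\Big).$$
The terms containing $V$ form convergent geometric series, with sum $O_\gamma(AV)$. The other terms sum to $O(A2^{(1+\gamma)\ell_0})$. Since $2^{\ell_0}=\delta^\circ/\eta$ is within a factor of two of $L\sigma/(\bar L\epsilon)$, this proves (3). The bound on the fraction of fine rounds follows from $T_\eta\le T2^{-\gamma\ell_0}$.

(b) In a monotone schedule, the rounds with $\delta_t>\eta$ form at most one interval, which is blind at scale $\eta$. Split the remaining interval into pieces of at most $B(\delta^\circ)$ rounds, each blind at scale $\delta^\circ$. Using $\eta\le\delta^\circ\le\Delta/(4\epsilon)$, we obtain
$$\Lambda(\epsilon)\le\eta+\delta^\circ\Big(1+\frac{T_\eta}{B(\delta^\circ)}\Big)\le\frac\Delta{2\epsilon}+\frac{2nKT_\eta\epsilon^2}{\bar L\sigma}.$$
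Support therefore requires $nKT_\eta>\bar L\Delta\sigma/(4\epsilon^3)$. ∎
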